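# Tight Temporal Logic Specifications: When Synchronous and Asynchronous Robustness Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous temporal robustness of a Signal Temporal Logic (STL) formula bounds its asynchronous temporal robustness from above, and has been found much cheaper to optimize. We call a formula *tight* if the two agree on every satisfying signal, and ask which formulas are tight. We consider bounded STL with closed integer intervals, the closed Until operator and independent predicates. Continuous-time signals are right-continuous and finitely variable. In continuous time, we show that a formula has a tight equivalent exactly when it is equivalent to a disjunction of conjunction–always formulas that is closed under one explicit operation, which we call handover. We also prove a dichotomy: a formula that is not tight has signals with synchronous robustness at least $1-\epsilon$ and asynchronous robustness at most $\epsilon$, for every $\epsilon\in(0,1)$. The constant $1$ is optimal. It is decidable whether the worst-case gap between the two notions is zero, but undecidable whether it is finite. In discrete time, we show that agreement up to three time steps on all satisfying signals forces tightness, and that two steps do not suffice.

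## 1 Introduction

A *time-critical system* can be off schedule in two ways. All of its components may run early or late together, as when a mission starts at the wrong time. The components may also drift apart, as when one robot of a team is held up. The second kind of uncertainty is harder to design for.

For *Signal Temporal Logic* (STL), Rodionova, Lindemann, Morari and Pappas [1] measure the two kinds by the *synchronous temporal robustness* $\eta$ and the *asynchronous temporal robustness* $\theta$. They prove that $|\theta|\le|\eta|$ and encode both objectives as mixed-integer linear programs. In their surveillance study, maximizing $\eta$ takes 0.7 seconds of solver time and maximizing $\theta$ takes about 70 seconds. A designer would therefore like to know when the first objective can replace the second.

Equality is shown in [1] for satisfied formulas built from literals with conjunction and Always, and dually for violated formulas. This might suggest that any real choice in a specification destroys equality, but that is not so. Suppose that two robots must meet, that one of them must arrive early, and that one of them must stay late. We will see that $\theta=\eta$ for this task. If the *same* robot must arrive early and stay late, equality fails however the formula is written.

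In this paper, we determine where the boundary lies and what happens beyond it.

### 1.1 Related Work

The recursive time robustness of STL goes back to Donzé and Maler [2]. The closest results to ours are the two sufficient conditions of [1, Section 4.3]. To our knowledge, no necessary condition for equality has been given.

Later work has varied the perturbations. Two-sided shifts are treated in [3], shifts of signal components in [4, 5, 6], and combinations of space and time in [7, 8]. It is noted in [8] that time robustness is exact for one predicate and can be conservative for compound formulas. These works develop monitors and controllers and do not classify formulas.

Our proofs use several classical ideas. Evaluating a formula on a partly unknown signal comes from the hazard analysis of circuits [9, 10]. It has been applied to timing uncertainty in temporal logic in [11]. Invariance under order-preserving changes of fractional parts underlies the region construction for timed automata [12]. Copying information with punctual intervals is the usual route to undecidability in real-time logic [13].

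### 1.2 Contributions and Paper Outline

We call a formula *tight* if $\theta=\eta$ whenever it is satisfied. All results are for the setting of Section 2: closed integer intervals, closed Until, independent predicates and, in continuous time, right-continuous finitely variable signals.

- We characterize the continuous-time formulas that have a tight equivalent (Theorem 4.4). For disjunctions of conjunction–always formulas, we obtain a polynomial-time test for tightness (Theorem 4.3).
- We show that there is no approximate tightness in continuous time. Either $\theta=\eta$ on all satisfying signals, or $\theta$ can be arbitrarily small while $\eta$ is at least almost a full time unit (Theorem 4.7).
- We prove that in discrete time it is enough to compare the two notions up to three steps, and that three is optimal (Theorem 5.1).
- We show that tightness is decidable in continuous time, while boundedness of the gap $\eta-\theta$ is not (Proposition 6.1 and Theorem 6.2).

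Section 2 recalls STL and Section 3 introduces tightness. Sections 4 and 5 treat continuous and discrete time, and Section 6 treats the decision problems. Case studies follow in Section 7 and conclusions in Section 8. All proofs are in the appendices.

## 2 Background on Signal Temporal Logic (STL)

The time domain $\mathbb T$ is $\mathbb R$ or $\mathbb Z$. Intervals are taken in $\mathbb T$, and $A+B=\{a+b: a\in A,\ b\in B\}$.

Fix predicates $p_1,\dots,p_L$. A *literal* $\ell$ is some $p_k$ or $\neg p_k$. Temporal robustness depends only on the truth values of the predicates. We therefore let a *signal* be a tuple $x=(x_1,\dots,x_L)$ of functions $x_k:\mathbb T\to\{\pm1\}$. For $\mathbb T=\mathbb R$, each $x_k$ is right-continuous and has finitely many jumps in every bounded interval.

All such tuples are admitted, that is, the predicates are *independent*. Our sufficient conditions remain valid for any smaller set of signals. The necessary conditions use independence.

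### 2.1 Signal Temporal Logic

Formulas are given by
$$\varphi::=\top\mid p_k\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U_{[a,b]}\,\varphi_2,$$
where $0\le a\le b$ are integers. Rational bounds reduce to this case by a change of time unit. The characteristic function is defined by $\chi_\top=1$, $\chi_{p_k}(x,t)=x_k(t)$ and
$$
\begin{aligned}
\chi_{\neg\varphi}&=-\chi_\varphi,\qquad \chi_{\varphi_1\wedge\varphi_2}=\min(\chi_{\varphi_1},\chi_{\varphi_2}),\\
\chi_{\varphi_1\mathcal U_{[a,b]}\varphi_2}(x,t)&=\sup_{t'\in t+[a,b]}\min\Big(\chi_{\varphi_2}(x,t'),\ \inf_{t''\in[t,t']}\chi_{\varphi_1}(x,t'')\Big).
\end{aligned}\tag{1}
$$
The operators $\vee$, $\Diamond_I$ and $\Box_I$ are derived as usual.

This is the closed Until of Maler and Nickovic [14]. In the syntax of [1] it reads $\varphi_1\mathcal U_{[a,b]}(\varphi_1\wedge\varphi_2)$. In discrete time, the choice of Until and of closed intervals is no restriction.

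We say that $\varphi$ *holds on* $J$ for $x$ if $\chi_\varphi(x,t)=1$ for all $t\in J$. Two formulas are *equivalent* if their characteristic functions are equal. The *horizon* $H$ of $\varphi$ is the largest sum of upper bounds along a chain of nested temporal operators. Thus $\chi_\varphi(x,t)$ depends only on the values of $x$ on $[t,t+H]$.

### 2.2 Temporal Robustness

**Definition 2.1 (Temporal robustness [1]).** The synchronous temporal robustness is
$$\eta^\pm_\varphi(x,t)=\chi_\varphi(x,t)\cdot\sup\{\tau\ge0:\ \chi_\varphi(x,\cdot)\text{ is constant on }t\pm[0,\tau]\}.$$
The asynchronous temporal robustness $\theta^\pm_\varphi$ is obtained from $\theta^\pm_\top=+\infty$ and $\theta^\pm_{p_k}=\eta^\pm_{p_k}$ by the rules (1), with $\theta^\pm$ in place of $\chi$.

## 3 Tight Specifications

**Definition 3.1 (Tightness).** A formula $\varphi$ is *tight* if $\theta^\pm_\varphi(x,t)=\eta^\pm_\varphi(x,t)$ whenever $\chi_\varphi(x,t)=1$.

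Equality on violating signals is tightness of $\neg\varphi$, so it needs no separate theory.

The value $\theta$ depends on how a formula is written. For instance, $\top$ is tight and $p\vee\neg p$ is not. To separate such effects from real sensitivity to timing, we use a third quantity that depends only on the meaning of the formula.

**Definition 3.2 (Jitter robustness).** For $r\in\mathbb T_{\ge0}$, let $J^\pm_r(x)$ be the set of signals $y$ with $y_k(s)\in x_k(s\pm[0,r])$ for all $k$ and $s$. If $\chi_\varphi(x,t)=1$, let
$$\rho^\pm_\varphi(x,t)=\sup\{r\in\mathbb T_{\ge0}:\ \chi_\varphi(y,t)=1\text{ for all }y\in J^\pm_r(x)\}.$$

In other words, each predicate is read with its own time-varying offset of size at most $r$.

**Lemma 3.3.** *If $\chi_\varphi(x,t)=1$, then $0\le\theta^\pm_\varphi(x,t)\le\rho^\pm_\varphi(x,t)\le\eta^\pm_\varphi(x,t)$.*

The true tolerance to the constant asynchronous shifts of [1, Section 5.2] lies between $\rho$ and $\eta$. For a tight formula, $\theta$ is therefore exactly this tolerance.

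**Example 1.** Consider
$$\varphi_1=\Box_{[0,2]}p\vee\Box_{[1,3]}p,\qquad\varphi_2=\Box_{[0,2]}p\vee\Box_{[1,3]}\neg p,\qquad\varphi_3=\Box_{[0,1]}p\vee(p\wedge\Box_{[1,1]}p\wedge q).$$
Let $p$ be true exactly on $[\epsilon,3+\epsilon)$, where $0<\epsilon<1$. The second disjunct of $\varphi_1$ holds on $[0,\epsilon)$, and the first takes over on $[\epsilon,1+\epsilon)$. Hence $\eta^+_{\varphi_1}(x,0)=1+\epsilon$ and $\theta^+_{\varphi_1}(x,0)=\epsilon$. We will see that $\varphi_2$ and $\varphi_3$ are tight.

## 4 Tightness for Continuous-Time Signals

In this section, $\mathbb T=\mathbb R$. In Example 1, robustness is lost when one way of satisfying the formula takes over from another. We first describe such a change combinatorially. We then show that it is the only obstruction for disjunctions of conjunction–always formulas, and that every tight formula is equivalent to such a disjunction.

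### 4.1 Terms and Handover

**Definition 4.1 (Term).** A *cell* is a set $\{n\}$ or $[n,n+1]$ with $n\in\mathbb Z_{\ge0}$. A *term* $P$ assigns to each literal $\ell$ a finite union of cells $P_\ell$, such that $P_\ell\cap P_{\neg\ell}=\emptyset$. We identify $P$ with the conjunction of the formulas $\Box_I\ell$, where $I$ ranges over the connected components of $P_\ell$. We write $P\subseteq Q$ if $P_\ell\subseteq Q_\ell$ for all $\ell$.

Up to equivalence, terms are the satisfiable formulas of the conjunction–always fragment of [1], together with the empty term $\top$.

**Definition 4.2 (Handover).** Let $P$ and $Q$ be terms.

1. $P$ *can hand over to* $Q$ unless, for some $\ell$, there are components $[i,j]$ of $P_\ell$ and $[i',j']$ of $Q_{\neg\ell}$ with $i\le j'$ and $i'<j$.
2. If $P$ can hand over to $Q$, then $(P\triangleright Q)_\ell$ is obtained from $P_\ell\cup Q_\ell$ by replacing each component $[u,v]$ with $[u',v']$, where
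$$u'=\begin{cases}u&\text{if }u\in P_\ell,\\u+1&\text{otherwise,}\end{cases}\qquad v'=\begin{cases}v&\text{if }v\in Q_\ell,\\v-1&\text{otherwise.}\end{cases}$$
The component is deleted if $u'>v'$.
3. A finite set $\mathcal F$ of terms is *closed under handover* if, whenever $P\in\mathcal F$ can hand over to $Q\in\mathcal F$, some $R\in\mathcal F$ satisfies $R\subseteq P\triangleright Q$.

Condition 1 says that a signal can satisfy $P$ just before some instant and $Q$ from that instant on. The term $P\triangleright Q$ collects what must then be true on both sides of the instant (Lemmas E.3 and E.4).

**Theorem 4.3.** *Let $\mathcal F$ be a finite set of terms. Then $\bigvee\mathcal F$ is tight if and only if $\mathcal F$ is closed under handover. In that case, if $\bigvee\mathcal F$ holds on a compact interval for some signal, then a single term of $\mathcal F$ holds on the whole interval.*

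The condition only compares interval endpoints, so it can be checked in polynomial time.

**Example 1 (continued).** For $\varphi_1$ we have $\Box_{[1,3]}p\triangleright\Box_{[0,2]}p=\Box_{[1,2]}p$, which contains neither disjunct. The disjuncts of $\varphi_2$ cannot hand over to each other, so $\varphi_2$ is tight. For $\varphi_3$, both handovers between the two disjuncts give $\Box_{[0,1]}p$, so $\varphi_3$ is tight. Neither $\varphi_2$ nor $\varphi_3$ is equivalent to a single term.

### 4.2 Characterization of Tight Specifications

A general formula can order and count events within one time unit, which no disjunction of terms can do. Our main result shows that a weak link between synchronous and jitter robustness already rules this out. Let $\mathcal F_\varphi$ be the finite set of terms that have all their cells in $[0,H]$ and imply $\varphi$.

**Theorem 4.4 (Characterization).** *For a formula $\varphi$ in continuous time, the following are equivalent.*

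1. *Some formula equivalent to $\varphi$ is tight.*
2. *$\rho^\pm_\varphi(x,t)=\eta^\pm_\varphi(x,t)$ whenever $\chi_\varphi(x,t)=1$.*
3. *There is $\epsilon\in(0,1)$ such that every signal with $\eta^+_\varphi(x,0)\ge1-\epsilon$ has $\rho^+_\varphi(x,0)>\epsilon$.*
4. *$\varphi$ is equivalent to $\bigvee\mathcal F$ for a finite set $\mathcal F$ of terms that is closed under handover.*

*If these conditions hold, one may take $\mathcal F=\mathcal F_\varphi$.*

So when no rewriting is tight, the gap is not caused by the conservatism of $\theta$ alone. There are then signals that tolerate a common shift of almost one time unit, and for which arbitrarily small jitter violates the specification.

The theorem excludes all nontrivial reachability tasks with a time window.

**Corollary 4.5.** *Let $a<b$. If $\Diamond_{[a,b]}\varphi$ is satisfiable and not valid, then no formula equivalent to it is tight.*

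It also shows that almost nothing remains if equality is required for both signs.

**Corollary 4.6.** *If $\theta^\pm_\varphi(x,t)=\eta^\pm_\varphi(x,t)$ for all $x$ and $t$, then $\varphi$ is equivalent to $\top$, to $\neg\top$, or to $\Box_{[n,n]}\ell$ for some integer $n$ and literal $\ell$.*

### 4.3 The Gap between Synchronous and Asynchronous Robustness

The next result concerns a formula exactly as it is written.

**Theorem 4.7 (Dichotomy).** *For a formula $\varphi$ in continuous time, exactly one of the following holds.*

1. *$\varphi$ is tight.*
2. *For every $\epsilon\in(0,1)$, some signal has $\eta^+_\varphi(x,0)\ge1-\epsilon$ and $\theta^+_\varphi(x,0)\le\epsilon$.*

In particular, if $\theta^+_\varphi\ge c\,\eta^+_\varphi$ on all satisfying signals for some $c>0$, then $\varphi$ is tight.

**Example 1 (continued).** The constant $1$ cannot be increased. If $\varphi_1$ holds on $[0,r]$ with $r\ge1$, then $p$ holds on $[1,r+2]$, so the second disjunct holds on $[0,r-1]$. Hence $\eta^+_{\varphi_1}\le\theta^+_{\varphi_1}+1$ on all satisfying signals, although $\varphi_1$ is not tight.

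## 5 Tightness for Discrete-Time Signals

The proofs for Section 4 compress time, which is impossible for $\mathbb T=\mathbb Z$. A different form of rigidity holds there.

**Theorem 5.1 (Three steps suffice).** *Let $\mathbb T=\mathbb Z$, and let $\kappa$ stand for either $\theta$ or $\rho$. Suppose that*
$$\kappa^+_\varphi(x,t)\ge\min\big(\eta^+_\varphi(x,t),\,3\big)\quad\text{whenever }\chi_\varphi(x,t)=1.\tag{2}$$
*Then $\kappa^\pm_\varphi(x,t)=\eta^\pm_\varphi(x,t)$ whenever $\chi_\varphi(x,t)=1$. For neither choice of $\kappa$ can $3$ be replaced by $2$. Moreover, $\varphi$ has a tight equivalent if and only if (2) holds with $\kappa=\rho$.*

Tightness in discrete time is thus a propositional question about $H+4$ consecutive samples.

The two time domains are linked by sampling. Let $\varphi^N$ be $\varphi$ with all bounds multiplied by $N$. This is the specification sampled with period $1/N$.

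**Proposition 5.2.** *A formula $\varphi$ is tight in continuous time if and only if $\varphi^N$ is tight in discrete time for every integer $N\ge1$.*

This matters for control design. If $\mathcal F$ is closed under handover, then at every such sampling rate, an input that makes $\bigvee\mathcal F$ true at the steps $0,\dots,r$ already achieves $\theta^+\ge r$. The synchronous objective of [1, Section 6] can then replace the asynchronous one.

## 6 Deciding Tightness

We return to $\mathbb T=\mathbb R$. The worst-case gap of a formula is
$$\Gamma(\varphi)=\sup\{\eta^+_\varphi(x,0)-\theta^+_\varphi(x,0):\ \chi_\varphi(x,0)=1\},$$
with $\Gamma(\varphi)=0$ if $\varphi$ is unsatisfiable. By Theorem 4.7, $\Gamma(\varphi)=0$ if $\varphi$ is tight, and $\Gamma(\varphi)\ge1$ otherwise.

**Proposition 6.1.** *It is decidable whether a formula is tight, and whether it has a tight equivalent. A tight equivalent can be computed when one exists.*

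One might hope for a similar characterization of the formulas for which $\eta$ approximates $\theta$ up to an additive constant. No decidable one exists.

**Theorem 6.2.** *It is undecidable whether $\Gamma(\varphi)<\infty$.*

## 7 Case Studies

Let $p_1$ and $p_2$ state that robot 1 and robot 2, respectively, are in a given region.

### 7.1 Multi-Agent Coordination

The coordination task $\Diamond_{[0,50]}(p_1\wedge p_2)$ of [1] has no tight equivalent, by Corollary 4.5. Consider instead the task from the introduction:
$$\Box_{[20,30]}(p_1\wedge p_2)\wedge(\Box_{[15,30]}p_1\vee\Box_{[15,30]}p_2)\wedge(\Box_{[20,35]}p_1\vee\Box_{[20,35]}p_2).$$
Expanding it leaves $\theta$ unchanged and gives four terms $P_{ij}$, in which robot $i$ arrives early and robot $j$ stays late. Since $P_{ij}\triangleright P_{kl}\supseteq P_{il}$, the task is tight.

If one robot must do both jobs, the task is $P_{11}\vee P_{22}$. The term
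$$P_{11}\triangleright P_{22}=\Box_{[15,34]}p_1\wedge\Box_{[16,35]}p_2$$
does not imply it, so no rewriting is tight. Concretely, let $p_1$ hold exactly on $[15,35+\epsilon)$ and $p_2$ exactly on $[15+\epsilon,\infty)$, with $0<\epsilon<1$. Then $\eta^+=5+\epsilon$ and $\theta^+=\epsilon$ at time $0$. Advancing robot 1 alone by $\epsilon$ violates the task.

### 7.2 Multi-Agent Surveillance

The surveillance task $\Box_{[0,35]}(p_1\vee p_2)$ of [1] is implied by $P=\Box_{[0,1]}p_1\wedge\Box_{[1,35]}p_2$ and by $Q=\Box_{[0,35]}p_2$. It is not implied by $P\triangleright Q=p_1\wedge\Box_{[1,35]}p_2$. It therefore has no tight equivalent.

## 8 Conclusions and Future Work

For STL with closed integer intervals, closed Until and independent predicates, we characterized the specifications whose synchronous and asynchronous robustness agree. In continuous time, they are, up to equivalence, the disjunctions of terms closed under handover, and every formula that is not tight has a gap of at least one time unit. In discrete time, three steps decide the question.

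Three extensions remain open. First, open intervals and the half-open Until of [1] can create truth values that last for a single instant, and our continuous-time results do not cover them. Second, we have not treated unbounded operators. Third, dependent predicates and system dynamics restrict the set of signals, which can make further formulas tight.

## A Proofs of Section 3

The following notions are used in all proofs. Their basic properties are proved in Appendix E.

A *partial signal* $w$ assigns a set $w_\ell\subseteq\mathbb T$ to each literal. Inclusions, sums and images of partial signals are taken literal by literal. Terms are partial signals. So are signals, with $x_\ell$ the set of times at which $\ell$ holds. The *erosion* $E^\pm_rx$ is the partial signal with
$$(E^\pm_rx)_\ell=\{s:\ s\pm[0,r]\subseteq x_\ell\}.$$
A signal $y$ lies in $J^\pm_r(x)$ if and only if $E^\pm_rx\subseteq y$. Note also that $E^-_rx=E^+_rx+r$.

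Push all negations in $\varphi$ down to the predicates. Then $\chi_\varphi(x,t)$ and $\theta^\pm_\varphi(x,t)$ become one and the same expression of suprema and infima, applied to the values $\chi_\ell(x,s)$ and $\theta^\pm_\ell(x,s)$, respectively. We write $(w,t)\Vdash\varphi$ if this expression is true when each $\ell$ is read as true exactly on $w_\ell$.

A *warp* is an increasing homeomorphism $h$ of $\mathbb R$ with $h(s+1)=h(s)+1$. It maps the signal $x$ to the signal $h(x)=x\circ h^{-1}$. Every increasing bijection between finite subsets of $(0,1)$ extends, by linear interpolation, to a warp that fixes $0$.

### A.1 Proof of Lemma 3.3

Since $E^\pm_0x=x$, Lemma E.1 gives $\theta^\pm_\varphi(x,t)\ge0$. If $\theta^\pm_\varphi(x,t)>r\geq0$, then $(E^\pm_rx,t)\Vdash\varphi$. In discrete time this also holds if $\theta^\pm_\varphi(x,t)=r\ge1$. By monotonicity, every $y\in J^\pm_r(x)$ then satisfies $\varphi$ at $t$. Hence $\theta^\pm\le\rho^\pm$.

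The set $J^\pm_r(x)$ contains the shifts $x(\cdot\pm\tau)$ for $\tau\in[0,r]$. Hence $\rho^\pm\le\eta^\pm$. ∎

It follows that $\varphi$ is tight if and only if, for all $x$, $t$ and $r$,
$$\varphi\text{ holds on }t\pm[0,r]\quad\Longrightarrow\quad\theta^\pm_\varphi(x,t)\ge r.\tag{3}$$

## B Proofs of Section 4

### B.1 Proof of Theorem 4.3

Let $\psi=\bigvee\mathcal F$.

**Sufficiency.** Let $\mathcal F$ be closed under handover, and let $\psi$ hold on $[s,s']$ for $x$. By Lemma E.2, there are times $s=t_0<\dots<t_m$ with $t_m>s'$ and $t_{i+1}-t_i\le1$, such that on each $[t_i,t_{i+1})$ some term of $\mathcal F$ holds.

We show by induction on $j-i$ that some term of $\mathcal F$ holds on $[t_i,t_j)$. The case $j-i=1$ is given. For $j-i\ge2$, let $P\in\mathcal F$ hold on $[t_i,t_{j-1})$ and $Q\in\mathcal F$ on $[t_{i+1},t_j)$. By Lemma E.3, $P$ can hand over to $Q$, and $P\triangleright Q$ holds on $[t_i,t_j)$. So does any $R\in\mathcal F$ with $R\subseteq P\triangleright Q$. This completes the induction and proves the last claim of the theorem.

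If a term $R\in\mathcal F$ holds on $t\pm[0,r]$, then $t+R\subseteq E^\pm_rx$, and so $(E^\pm_rx,t)\Vdash\psi$. Lemma E.1 now gives (3).

**Necessity.** Let $\psi$ be tight, and suppose that $P\in\mathcal F$ can hand over to $Q\in\mathcal F$. For the signal of Lemma E.4, $\psi$ holds on $[-\frac13,\frac13)$. Hence $\theta^+_\psi(x,-\frac14)>\frac12$, and so $\theta^+_R(x,-\frac14)>\frac12$ for some $R\in\mathcal F$. By Lemma E.1, this $R$ holds on $[-\frac14,\frac14]$. Therefore $R\subseteq P\triangleright Q$. ∎

### B.2 Proof of Theorem 4.4

Both $\rho$ and $\eta$ are unchanged when a formula is replaced by an equivalent one. So 1 implies 2 by Lemma 3.3. Condition 2 implies 3 with $\epsilon=\frac13$, and 4 implies 1 by Theorem 4.3.

It remains to derive 4, with $\mathcal F=\mathcal F_\varphi$, from 3. Decreasing $\epsilon$ preserves 3, so assume $\epsilon<\frac12$. We use 3 in the following form:

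> $(*)$ If $\varphi$ holds on $[0,1-\epsilon]$ for $x$, then every $y\in J^+_\epsilon(x)$ satisfies $\varphi$ at $0$.

For a compact interval $I$, let $M(x,I)$ be the largest term with cells in $[0,H]$ that holds on $I$ for $x$. Thus $M(x,I)_\ell$ is the union of the cells $c\subseteq[0,H]$ with $c+I\subseteq x_\ell$. Write $M(x)=M(x,\{0\})$.

**Step 1: if $x$ satisfies $\varphi$ at $0$, then $M(x)\in\mathcal F_\varphi$.**

Let $y$ satisfy $M(x)$ at $0$. We must show that $y$ satisfies $\varphi$ at $0$. We modify both signals in three ways, none of which changes the truth at time $0$ of $\varphi$ or of any term with cells in $[0,H]$.

- Shift both signals to the left by a small amount, so that neither jumps at $0,1,\dots,H$. Truth values are preserved by Lemma E.2.
- Extend both signals from $[0,H]$ by their values at $0$ and $H$. They now have finitely many jumps, none at an integer.
- Apply to each signal its own warp fixing $0$. Move the fractional parts of the jumps of $y$ into $(1-\epsilon,1-\frac\epsilon2)$, and those of $x$ into $(1-\frac\epsilon2,1)$. Truth values are preserved by Lemma E.1.

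Since $y$ satisfies $M(x)$, we have $y(n)=x(n)$ for every integer $n$. Moreover, $y_k$ is constant on $[n,n+1]$ whenever $x_k$ is. By Lemma E.2, $\varphi$ holds on $[0,1-\epsilon]$ for $x$.

We claim that $y\in J^+_\epsilon(x)$. Let $s\in[n,n+1)$.

- If $s\le n+1-\epsilon$, then $y(s)=y(n)=x(n)=x(s)$.
- If $s\ge n+1-\frac\epsilon2$, then $y(s)=y(n+1)=x(n+1)$, and $n+1\in[s,s+\epsilon]$.
- Otherwise, $[s,s+\epsilon]$ contains $[n+1-\frac\epsilon2,n+1]$. There $x_k$ takes every value that it takes on $[n,n+1]$, and $y_k(s)$ is one of these values.

So $y$ satisfies $\varphi$ at $0$ by $(*)$.

**Step 2: if $\varphi$ holds on $[0,\frac12]$ for $x$, then $M:=M(x,[0,\frac12])\in\mathcal F_\varphi$.**

By right-continuity, $\varphi$ holds on $[0,\frac12+\delta]$ for some $\delta\in(0,\frac12)$. Apply to $x$ a warp that maps $0,\frac12,\frac12+\delta$ to $0,\frac\epsilon2,1-\epsilon$. Afterwards, $\varphi$ holds on $[0,1-\epsilon]$ and $M=M(x,[0,\frac\epsilon2])$.

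Let $y$ satisfy $M$ at $0$. For $0\le n\le H$, call $(k,n)$ *free* if $x_k$ is not constant on $[n,n+\frac\epsilon2]$. Choose $\gamma\in(0,\frac\epsilon2)$ such that $x$ is constant on $[n,n+\gamma]$ for all these $n$. Obtain $z$ from $x$ by setting, for each free $(k,n)$,
$$z_k=-y_k(n)\ \text{ on }[n-\gamma,n),\qquad z_k=y_k(n)\ \text{ on }[n,n+\gamma).$$
For $s\in[n-\gamma,n+\gamma)$, the window $[s,s+\epsilon]$ contains $[n+\gamma,n+\frac\epsilon2]$, on which $x_k$ takes both values. Hence $z\in J^+_\epsilon(x)$. By $(*)$ and Step 1, $M(z)\in\mathcal F_\varphi$. It is therefore enough to show that $y$ satisfies $M(z)$ at $0$.

*Point cells.* If $(k,n)$ is free, then $z_k(n)=y_k(n)$ by construction. If not, then $M$ prescribes the value $x_k(n)=z_k(n)$ at $n$, so again $y_k(n)=z_k(n)$.

*Unit cells.* Let $z_k$ be constant on $[n,n+1]\subseteq[0,H]$. Then $(k,n+1)$ is not free, since otherwise $z_k$ would jump at $n+1$. So $x_k=z_k$ on $[n+\gamma,n+1]$. Also, $x_k$ is constant on $[n,n+\gamma]$ and on $[n+1,n+1+\frac\epsilon2]$. Hence $x_k$ has the value of $z_k$ on all of $[n,n+1+\frac\epsilon2]$. Thus $M$ prescribes this value on $[n,n+1]$, and $y_k$ takes it there.

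**Step 3: conclusion.**

By Step 1, $\varphi$ is equivalent to $\bigvee\mathcal F_\varphi$. Suppose that $P\in\mathcal F_\varphi$ can hand over to $Q\in\mathcal F_\varphi$. For the signal $x$ of Lemma E.4, $\varphi$ holds on $[-\frac14,\frac14]$ and $M(x,[-\frac14,\frac14])=P\triangleright Q$. Step 2, applied to a translate of $x$, gives $P\triangleright Q\in\mathcal F_\varphi$. ∎

### B.3 Proof of Corollary 4.5

Suppose that $\psi=\Diamond_{[a,b]}\varphi$ is equivalent to $\bigvee\mathcal F$, with $\mathcal F$ closed under handover. Since $\psi$ is satisfiable, $\mathcal F$ has an inclusion-minimal member $P$. Since $\psi$ is not valid, $P$ is not empty.

Take the signal $y$ of Lemma E.5 for $P$ with $\alpha=\beta=\frac14$. It satisfies $\psi$ at $0$. Because $b-a\ge1$, the same witness for $\Diamond_{[a,b]}$ makes $\psi$ hold on some interval $[s,s+1]$ containing $0$. By Theorem 4.3, some $R\in\mathcal F$ holds on this interval.

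Let $[i,j]$ be a component of $R_\ell$. Then $\ell$ holds on $[i+s,j+s+1]$. This interval has length at least $1$, so it lies in $[u,v+\frac14)$ for a component $[u,v]$ of $P_\ell$. It follows that $[i,j]\subseteq[u,v]$ and $j-i<v-u$. Hence $R\subsetneq P$, which contradicts minimality. ∎

### B.4 Proof of Corollary 4.6

Both $\varphi$ and $\neg\varphi$ are tight, so Appendix B.2 applies to both. Fix the values $\sigma\in\{\pm1\}^{L(H+1)}$ of a signal at $0,\dots,H$. Choose a signal $x$ with these values such that no $x_k$ is constant on any unit cell. Then $M(x)$ is the term $P_\sigma$ that prescribes $\sigma$ and nothing else. By Step 1, $P_\sigma$ implies $\varphi$ or $\neg\varphi$. Hence $\chi_\varphi(\cdot,0)=f(\sigma)$ for a Boolean function $f$.

Any $P_\sigma$ can hand over to any $P_{\sigma'}$, and $P_\sigma\triangleright P_{\sigma'}$ prescribes exactly the entries on which $\sigma$ and $\sigma'$ agree. By Step 3, each of $f^{-1}(1)$ and $f^{-1}(-1)$ contains the subcube spanned by any two of its points. Such a set is invariant under flipping any coordinate that is not constant on it, so it is empty or a subcube. Two nonempty complementary subcubes are the two halves determined by one coordinate. ∎

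### B.5 Proof of Theorem 4.7

The alternatives clearly exclude each other. Suppose that the second fails for some $\epsilon\in(0,1)$. By Lemma 3.3, condition 3 of Theorem 4.4 holds. So $\mathcal F_\varphi$ is closed under handover and $\varphi$ is equivalent to $\bigvee\mathcal F_\varphi$.

Let $P\in\mathcal F_\varphi$, and take $y$ from Lemma E.5 with $\alpha=1-\epsilon$ and $\beta=\epsilon$. Then $P$ holds on $[0,1-\epsilon)$, so $\eta^+_\varphi(y,0)\ge1-\epsilon$. By assumption $\theta^+_\varphi(y,0)>\epsilon$, and hence $(E^+_\epsilon y,0)\Vdash\varphi$.

Erosion removes all intervals shorter than $\epsilon$, so $E^+_\epsilon y\subseteq P+[0,1-\epsilon]$. Use monotonicity, and then a warp that fixes $0$ and maps $1-\epsilon$ to $\gamma$. This gives
$$(P+[0,\gamma],\,0)\Vdash\varphi\qquad\text{for all }P\in\mathcal F_\varphi\text{ and }\gamma\in(0,1).\tag{4}$$

Now let $\varphi$ hold on $I=t\pm[0,r]$ for a signal $x$. By Theorem 4.3, some $P\in\mathcal F_\varphi$ holds on $I$. By right-continuity, it holds on $I+[0,\gamma]$ for some $\gamma\in(0,1)$. This means that $t+P+[0,\gamma]\subseteq E^\pm_rx$. By (4) and Lemma E.1, $\theta^\pm_\varphi(x,t)\ge r$. So (3) holds and $\varphi$ is tight. ∎

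## C Proofs of Section 5

### C.1 Proof of Theorem 5.1

If $\kappa=\theta$, call a partial signal $w$ *safe at $t$* when $(w,t)\Vdash\varphi$. If $\kappa=\rho$, call it safe at $t$ when every signal containing it satisfies $\varphi$ at $t$. In both cases:

- every signal that contains a partial signal safe at $t$ satisfies $\varphi$ at $t$;
- if $\chi_\varphi(x,t)=1$ and $r\ge1$, then $\kappa^\pm_\varphi(x,t)\ge r$ if and only if $E^\pm_rx$ is safe at $t$.

**Three steps suffice.** Consider the statement

> $(A_r)$ For all $x$ and $t$, if $\varphi$ holds on $[t,t+r]$ for $x$, then $E^+_rx$ is safe at $t$.

Assumption (2) gives $A_1$, $A_2$ and $A_3$. Let $r\ge4$, assume $A_{r-2}$, and let $\varphi$ hold on $[t,t+r]$ for $x$. By $A_2$, $E^+_2x$ is safe at every time in $[t,t+r-2]$. So $\varphi$ holds on this interval for the signal $y\supseteq E^+_2x$ of Lemma E.6. By $A_{r-2}$, $E^+_{r-2}y$ is safe at $t$. Since $r-2\ge2$, it equals $E^+_rx$. This proves $A_r$ for all $r\geq1$, and hence $\kappa^+=\eta^+$.

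Because $E^-_rx=E^+_rx+r$, safety of $E^+_rx$ at $t-r$ is safety of $E^-_rx$ at $t$. Hence also $\kappa^-=\eta^-$.

**Two steps do not suffice.** Write $\ell^{(n)}$ for $\Box_{[n,n]}\ell$. Let $\varphi=T\wedge C$, where
$$
\begin{aligned}
T&=p^{(0)}\wedge(\neg p)^{(4)}\wedge q^{(0)}\wedge q^{(6)},\\
C&=p^{(1)}\vee(\neg p)^{(3)}\vee q^{(1)}\vee(\neg q)^{(2)}\vee q^{(3)}\vee(\neg q)^{(4)}\vee q^{(5)}.
\end{aligned}
$$

Let $T$ hold on $[0,1]$. Then $q$ is true at $1$ and at $6$. If none of the last five disjuncts of $C$ held on $[0,1]$, then $q$ would be forced to be false at $2$, true at $3$, false at $4$, true at $5$ and false at $6$. This is a contradiction, so $\theta^+_\varphi(x,0)\ge1$.

Let $T$ hold on $[0,2]$. Then $p$ is true on $[0,2]$ and false on $[4,6]$. Depending on the value of $p$ at $3$, either $p^{(1)}$ or $(\neg p)^{(3)}$ holds on $[0,2]$. So $\theta^+_\varphi(x,0)\ge2$.

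Thus $\rho^+_\varphi\ge\theta^+_\varphi\ge\min(\eta^+_\varphi,2)$ on all satisfying signals.

Now let $p$ be true exactly at the times $t\le3$, and let $q$ be false exactly at $4$ and $5$. Then $\varphi$ holds on $[0,3]$. However, $E^+_3x$ leaves $p$ undetermined on $[1,3]$ and $q$ undetermined on $[1,5]$. Some $y\in J^+_3(x)$ therefore violates $C$ at $0$. Hence $\theta^+_\varphi(x,0)\le\rho^+_\varphi(x,0)\le2<\eta^+_\varphi(x,0)$.

**Tight equivalents.** If $\varphi$ has a tight equivalent, then $\rho=\eta$ by Lemma 3.3, and (2) holds for $\rho$. Conversely, (2) for $\rho$ gives $\rho=\eta$. We use the classical hazard-free cover [9]. Let $\psi$ be the disjunction of all conjunctions of formulas $\ell^{(n)}$, $0\le n\le H$, that imply $\varphi$. It is equivalent to $\varphi$. If $\rho^\pm_\varphi(x,t)\ge r\ge1$, then the conjunction of those $\ell^{(n)}$ with $t+n\in(E^\pm_rx)_\ell$ is one of its disjuncts. So $\theta^\pm_\psi(x,t)\ge r$, and $\psi$ is tight. ∎

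### C.2 Proof of Proposition 5.2

For a discrete partial signal $w$, let $\bar w=w+[0,1)\subseteq\mathbb R$. The floor function maps the real intervals $t+[a,b]$ and $[t,t']$ onto the integer intervals $\lfloor t\rfloor+[a,b]$ and $[\lfloor t\rfloor,\lfloor t'\rfloor]$. By induction on $\psi$,
$$(\bar w,t)\Vdash\psi\iff(w,\lfloor t\rfloor)\Vdash\psi.\tag{5}$$
Moreover, $E^+_r\bar x=\overline{E^+_rx}$ for every discrete signal $x$ and integer $r\geq0$.

Let $\varphi$ be tight in continuous time. By rescaling time, so is $\varphi^N$. Suppose that $\varphi^N$ holds on $[t,t+r]$ for a discrete signal $x$. By (5), it holds on $[t,t+r+1)$ for $\bar x$, so $\theta^+_{\varphi^N}(\bar x,t)>r$. Lemma E.1 and (5) give $(E^+_rx,t)\Vdash\varphi^N$, and equivalently $(E^-_rx,t+r)\Vdash\varphi^N$. This proves (3) in discrete time.

Conversely, let $\varphi$ not be tight. By Theorem 4.7 with $\epsilon=\frac1{10}$, there is a signal $x$ for which $\varphi$ holds on $[0,\frac45]$ and $(E^+_{1/5}x,0)\not\Vdash\varphi$. Both facts depend only on $[0,H+1]$, so we may assume that $x$ has finitely many jumps.

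Choose a warp $h$ that fixes $0$, moves no point by more than $\frac1{10}$, and makes all jumps of $y=h(x)$ rational. Then $\varphi$ holds on $[0,\frac12]$ for $y$. Also $E^+_{1/2}y\subseteq h(E^+_{1/5}x)$, so $(E^+_{1/2}y,0)\not\Vdash\varphi$. Let $N$ be an even common denominator of the jumps. By (5) and Lemma E.1, the discrete signal $n\mapsto y(n/N)$ has $\eta^+\ge N/2>\theta^+$ for $\varphi^N$ at time $0$. ∎

## D Proofs of Section 6

### D.1 Proof of Proposition 6.1

We use the following result of [15]: satisfiability of the monadic first-order logic of $<$ and $+1$ is decidable over finitely variable signals on a given bounded interval. Right-continuity and the rules (1) are expressible in this logic. So implication between our formulas is decidable, and $\mathcal F_\varphi$ is computable.

By Theorem 4.4, $\varphi$ has a tight equivalent exactly when it implies $\bigvee\mathcal F_\varphi$ and $\mathcal F_\varphi$ is closed under handover. In that case $\bigvee\mathcal F_\varphi$ is such an equivalent.

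By Appendix B.5, $\varphi$ itself is tight exactly when (4) holds in addition. By invariance under warps, it is enough to check (4) for $\gamma=\frac12$. This amounts to finitely many sentences of linear real arithmetic. ∎

### D.2 Proof of Theorem 6.2

It is undecidable whether a finite set $\mathcal T$ of Wang tiles can tile the plane [16]. By compactness, it can do so if and only if it can tile arbitrarily large squares.

We use a predicate $g$, and a predicate $q_a$ for each tile $a\in\mathcal T$. Define
$$\mathsf{next}(\psi)=\Big(g\wedge\big((g\vee\psi)\,\mathcal U_{[0,1]}(\neg g\wedge\psi)\big)\Big)\vee\Big(\neg g\wedge\big((\neg g\vee\psi)\,\mathcal U_{[0,1]}(g\wedge\psi)\big)\Big).$$
If $g$ jumps in $(t,t+1]$, this formula holds at $t$ exactly when $\psi$ holds at the first such jump. Let $\varphi$ be the conjunction of the following formulas:

1. $(g\Leftrightarrow\Box_{[1,1]}g)\wedge\Diamond_{[0,1]}g\wedge\Diamond_{[0,1]}\neg g$;
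2. $\Diamond_{[0,1]}\bigvee_aq_a$, and $\neg(q_a\wedge q_{a'})$ for all $a\ne a'$;
3. for each tile $c$, the formula $(\Box_{[1,1]}q_c)\Rightarrow\bigvee_{(a,a')}\big(q_a\wedge\mathsf{next}(q_{a'})\big)$, where $(a,a')$ ranges over the pairs such that $a'$ fits to the right of $a$ and $c$ fits above $a$.

We show that $\Gamma(\varphi)=\infty$ if and only if $\mathcal T$ tiles the plane.

Let $A(i,j)$ be a tiling of the plane, and let $n\ge1$. Choose an even $m>n$, and let $g$ alternate on the intervals $[\frac km,\frac{k+1}m)$. For $i,j\ge0$ with $i+j\le n$, let $q_{A(i,j)}$ hold on the interval with $k=jm+i$. Let the predicates $q_a$ be false otherwise. Then $\varphi$ holds on $[0,n]$. The conjunct $\Diamond_{[0,1]}g$ gives $\theta^+_\varphi(x,0)\le1/m$. Hence $\Gamma(\varphi)=\infty$.

Conversely, let $\Gamma(\varphi)=\infty$. Since $\theta^+_\varphi\ge0$ on satisfying signals, for every $n$ there is a signal for which $\varphi$ holds on $[0,n+1]$. By formula 1, $g$ agrees on $[0,n+2]$ with a nonconstant signal $\tilde g$ of period $1$. By formula 2, some $q_a$ holds at a time $s_0\in[n,n+1]$. Let $s_1<s_2<\cdots$ be the jumps of $\tilde g$ after $s_0$. Then $s_i\le s_0+i$, so $s_i-j\in[0,n+1]$ for $0\le i\le j\le n$.

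Suppose that a tile $c$ is present at time $s_i-j$, where $i\le j<n$. Apply formula 3 at time $s_i-j-1$. It yields a tile $a$ at that time and a tile $a'$ at time $s_{i+1}-j-1$, such that $a'$ fits to the right of $a$ and $c$ fits above $a$. By formula 2, these tiles are unique.

By induction on $j$, the tiles at the times $s_i-j$, placed at the positions $(i,-j)$, form a valid tiling of the triangle $0\le i\le j\le n$. Since $n$ is arbitrary, $\mathcal T$ tiles arbitrarily large squares. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Partial signals).**

1. *The relation $(w,t)\Vdash\varphi$ is monotone in $w$ and depends only on $w$ within $[t,t+H]$. For signals it is ordinary satisfaction.*
2. *It is invariant under translations. In continuous time, $(w,t)\Vdash\varphi$ if and only if $(h(w),h(t))\Vdash\varphi$, for every warp $h$.*
3. *For $r\ge0$, $\theta^\pm_\varphi(x,t)>r$ implies $(E^\pm_rx,t)\Vdash\varphi$, which implies $\theta^\pm_\varphi(x,t)\ge r$. In discrete time with $r\ge1$, the second implication is an equivalence.*

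*Proof.* Item 1 is immediate from the definition. For item 2, a warp maps $t+[a,b]$ onto $h(t)+[a,b]$ and $[t,t']$ onto $[h(t),h(t')]$, so the claim follows by induction. The same holds for translations.

Item 3 holds for literals by Definition 2.1, and trivially for $\top$ and $\neg\top$. If a supremum exceeds $r$, then some argument does, and if an infimum exceeds $r$, then all arguments do. Conversely, one argument that is at least $r$ bounds a supremum from below, and all arguments being at least $r$ bounds an infimum. Both implications therefore follow by induction. In discrete time all suprema and infima are over finite sets, so the equivalence is preserved as well. ∎

**Lemma E.2 (Regularity).** *In continuous time, $\chi_\varphi(x,\cdot)$ is right-continuous and has finitely many jumps in each bounded interval. It is constant on $[t,u]$ if $x$ has no jump in $(t,u]+\{0,\dots,H\}$.*

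*Proof.* The second claim implies the first. We prove it by induction, and only Until needs an argument. By the induction hypothesis, $\chi_{\varphi_1}$ and $\chi_{\varphi_2}$ are constant on each of $[t,u]$, $[t+a,u+a]$ and $[t+b,u+b]$. If $t'$ witnesses the Until at $t$, then $\max(t',u+a)$ witnesses it at $u$. If $u'$ witnesses it at $u$, then $\min(u',t+b)$ witnesses it at $t$. The same argument applies to every subinterval of $[t,u]$. ∎

**Lemma E.3 (What survives a handover).** *Let $a<a'\le b<b'$ be reals with $a'-a\le1$ and $b'-b\le1$. Suppose that, for some signal, $P$ holds on $[a,b)$ and $Q$ holds on $[a',b')$. Then $P$ can hand over to $Q$, and $P\triangleright Q$ holds on $[a,b')$.*

*Proof.* Suppose that $[i,j]\subseteq P_\ell$ and $[i',j']\subseteq Q_{\neg\ell}$, with $i\le j'$ and $i'<j$. Then $\ell$ holds on $[i+a,j+b)$ and $\neg\ell$ holds on $[i'+a',j'+b')$. These intervals meet, which is impossible. So $P$ can hand over to $Q$.

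Let $[u,v]$ be a component of $P_\ell\cup Q_\ell$. Each cell $[i,j]$ in it lies in $P_\ell$ or in $Q_\ell$, and in either case $\ell$ holds on $[i+a',j+b)$. Since $a'\le b$, it follows that $\ell$ holds on $[u+a',v+b)$.

If $u\in P_\ell$, then $\ell$ also holds on $[u+a,u+a')$. Otherwise $u'+a\ge u+a'$. If $v\in Q_\ell$, then $\ell$ also holds on $[v+b,v+b')$. Otherwise $v'+b'\le v+b$. In all cases $\ell$ holds on $[u'+a,v'+b')$, as required. ∎

**Lemma E.4 (Nothing else survives).** *If $P$ can hand over to $Q$, then $P\triangleright Q$ is a term. Moreover, there is a signal for which $P$ holds on $[-\frac13,0)$, $Q$ holds on $[0,\frac13)$, and a term $R$ holds on $[-\frac14,\frac14]$ if and only if $R\subseteq P\triangleright Q$.*

*Proof.* Let
$$W_\ell=\big(P_\ell+[-\tfrac13,0)\big)\cup\big(Q_\ell+[0,\tfrac13)\big).$$
Disjoint unions of cells are at distance at least $1$. Also, $[i-\frac13,j)$ meets $[i',j'+\frac13)$ only if $i\le j'$ and $i'<j$. Hence $W_\ell\cap W_{\neg\ell}=\emptyset$.

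Each component $[u,v]$ of $P_\ell\cup Q_\ell$ gives one component of $W_\ell$, a half-open interval. It starts at $u-\frac13$ if $u\in P_\ell$, and at $u$ otherwise. It ends at $v+\frac13$ if $v\in Q_\ell$, and at $v$ otherwise. So a cell $c$ satisfies $c+[-\frac14,\frac14]\subseteq W_\ell$ exactly when $c\subseteq(P\triangleright Q)_\ell$. In particular, $P\triangleright Q$ is a term.

Each $W_\ell$ is a union of *thirds* $[\frac m3,\frac{m+1}3)$. Let $\ell$ hold on $W_\ell$. On every third outside $W_{p_k}\cup W_{\neg p_k}$, let $x_k$ be $+1$ on the first half and $-1$ on the second half. The set $c+[-\frac14,\frac14]$ meets both halves of every third that it meets. So $\ell$ holds on this set exactly when the set lies in $W_\ell$. ∎

**Lemma E.5 (Test signals).** *Let $P$ be a term and $\alpha,\beta\in(0,1)$. There is a continuous-time signal $y$ with two properties. Each component of $P_\ell+[0,\alpha)$ is a maximal interval on which $\ell$ holds. All other maximal intervals of constancy of each $y_k$ are shorter than $\beta$.*

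*Proof.* For each $k$, the prescribed intervals are separated by gaps of length at least $1-\alpha$. Cut each gap into half-open pieces of a common length less than $\beta$, and give them alternating values. In a bounded gap, choose the parity of the number of pieces so that both outer pieces differ from their prescribed neighbors. An unbounded gap has at most one such constraint. ∎

**Lemma E.6 (Two steps of erosion can be simulated).** *For every discrete-time signal $x$, there is a signal $y\supseteq E^+_2x$ with $E^+_ry=E^+_{r+2}x$ for all $r\ge2$.*

*Proof.* Fix $k$. Call the maximal integer intervals in $(E^+_2x)_{p_k}$ and in $(E^+_2x)_{\neg p_k}$ *blocks*, and let $y_k=x_k$ on them. If a block ends at $s$, then $x_k(s+2)\ne x_k(s+3)$, so neither $s+1$ nor $s+2$ lies in a block. Hence a gap between consecutive blocks has $m\ge2$ points.

Such a gap can be cut into $m$ single points, or into $m-1$ pieces of which one has two points. Give the pieces alternating values, starting with the value opposite to the left block. For one of the two cuts, the last piece is opposite to the right block, and we use that cut. Fill unbounded gaps with alternating values, opposite to the adjacent block if there is one.

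The maximal intervals of constancy of $y_k$ are now the blocks and pieces with at most two points. So, for $r\ge2$, a literal holds on $[s,s+r]$ for $y$ exactly when $[s,s+r]$ lies in one of its blocks. This is the case exactly when the literal holds on $[s,s+r+2]$ for $x$. ∎
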